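# On the need for time-varying gains in predefined-time control with Lipschitz sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stable linear loop, a small change of the initial state or a small measurement error moves the whole trajectory by a proportional amount. We ask when this Lipschitz sensitivity is compatible with exact convergence in a predefined time. For $C^2$ control-affine plants we answer the question locally. A memoryless time-varying feedback that vanishes at the origin and has a time-independent modulus of continuity can achieve both if and only if the linearization is controllable. A locally bounded time-invariant controller, with any finite number of states that come to rest by the deadline, can do so if and only if the plant is fully actuated. For globally Lipschitz triangular plants we give a global design, whose only non-Lipschitz term is a monotone first-order fixed-time controller multiplied by a bounded periodic gain. For two or more integrators with a matched disturbance of known positive bound, exact rejection with Lipschitz sensitivity needs, within this class of controllers, both time variation and a controller state. One state suffices.

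## 1 Introduction

There are two standard ways to bring a system to the origin before a deadline. Autonomous finite- and fixed-time controllers use feedback that is not Lipschitz [5, 18]. Their accuracy under noise is usually described by fractional powers of the noise level [16]. Prescribed-time controllers use gains that blow up at the deadline [20]. From order two on, such gains destroy uniform stability and robustness to noise [4, 8].

Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez [3] combine the two approaches; see also [17]. They redesign an autonomous fixed-time controller with a bounded time-varying gain, prove uniform Lyapunov stability, and show that the gain can reduce the control effort. Their closed loop is the autonomous one written in other coordinates and another time scale. This leaves open whether bounded time-varying gains can provide a kind of robustness that autonomous controllers cannot.

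We show that they can. The property in question is *Lipschitz sensitivity*: the distance between a perturbed and a nominal trajectory stays proportional to the perturbation at all times. Our results are as follows.

1. For globally Lipschitz triangular plants of any order, every continuous monotone *first-order* fixed-time controller can be redesigned into a global, memoryless predefined-time controller with Lipschitz sensitivity (Theorem 1).
2. For $C^2$ control-affine plants, a local memoryless controller of this kind, vanishing at the origin and with a given concave modulus of continuity $\omega$, exists exactly when the linearization is controllable and $\int_0^1 dr/\omega(r)<\infty$ (Theorem 2(a)).
3. If such a plant is underactuated, no locally bounded, finite-dimensional, time-invariant controller that comes to rest by the deadline has the property, even locally. The controller may be discontinuous (Theorem 2(b)).
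4. For the perturbed chain of $n\ge2$ integrators studied in [3], one additional state gives exact disturbance rejection with Lipschitz sensitivity. Without a state this is impossible (Theorem 3).

Other bounded-gain designs give an exact settling time [10], or input-to-state stability with respect to noise [8, 19]. They do not bound the distance between trajectories linearly. Linear periodic feedback with delays [24, 25], like sampled-data deadbeat control, does combine a deadline with linear estimates, but it stores past measurements; see also [14]. To our knowledge, Theorem 1 gives the first memoryless controller with both properties for an underactuated plant.

Time-varying feedback is known to overcome Brockett's obstruction [6, 9]. The obstruction found here is of a different, metric nature, and it is already present for the double integrator. The necessity of the integral condition in item 2 is classical. Abdel Aal et al. [1] show that this threshold is attained when the closed-loop vector field can be chosen freely. We attain it on underactuated plants.

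Several ingredients of the design are borrowed. Removing one coordinate per period is the principle of deadbeat control, which has an impulsive form in [22]. Rotating the remaining directions onto a contracting one goes back at least to Leonov [15]. Lemma 1 is a Lipschitz version of a steering argument of Brockett [7], as corrected and developed in [2]. The extra state in Theorem 3 implements an integral sliding mode [23].

Section 2 presents an example and Section 3 states the problem. Section 4 contains the redesign, and Section 5 the main result. Three auxiliary lemmas are proved in the Appendix.

**Notation.** The Euclidean norm is $|\cdot|$, and $\operatorname{Lip}f$ is the Lipschitz constant of $f$. The vectors $b_1,\dots,b_n$ are the standard basis of $\mathbb R^n$. We write $Jx=(x_2,\dots,x_n,0)$, $x'=(x_1,\dots,x_{n-1})$ and $\lfloor s\rceil^p=|s|^p\operatorname{sign}(s)$. A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

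## 2 Motivating Example

Consider the scalar loop $\dot x=v(x+\eta)$, where $\eta$ is measurement noise and $v$ is nonincreasing. The distance between a noisy and a noise-free solution cannot grow while it exceeds $\sup|\eta|$. In first order, the infinite slope needed for finite-time convergence is therefore harmless.

Now take the double integrator $\dot x_1=x_2$, $\dot x_2=u$. Under the homogeneous controller $u=-\lfloor x_1\rceil^{1/3}-\lfloor x_2\rceil^{1/2}$, scaling shows that the solution from $(\varepsilon,0)$ has peak velocity $c\,\varepsilon^{2/3}$ with $c>0$. Small errors are thus amplified by an unbounded factor.

Instead, put $\alpha=\arctan 2$, let sat denote saturation to $[-1,1]$, and use

$$
u=\begin{cases}
-\operatorname{sat}\big(x_2/(1-t)\big), & 0\le t<1,\\
-x_1, & 1\le t<1+\alpha,\\
-\operatorname{sat}\big(x_2/(2+\alpha-t)\big), & 1+\alpha\le t<2+\alpha .
\end{cases}
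$$

Let $|x(0)|\le1$. The first phase brakes the state to $(p,0)$, where $p=x_1(0)+x_2(0)/2$. The second rotates it to $p\,(1,-2)/\sqrt5$. The third brakes it exactly to the origin. The only non-Lipschitz terms are monotone in $x_2$, so the first-order argument still bounds the effect of noise linearly (Proposition 1).

This example is local, it has a singular gain inside the saturation, and it rejects no disturbance. We shall remove these drawbacks and show that the dependence on time cannot be removed.

## 3 Preliminaries and Problem Statement

### 3.1 Lipschitz sensitivity

Consider the plant

$$
\dot x=F(x)+G(x)u+w(t),\qquad y=x+\eta(t), \tag{1}
$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The maps $F,G$ are locally Lipschitz and $F(0)=0$. The noise $\eta$ is measurable and bounded, and $w$ is locally integrable. A *controller* is a system

$$
u=k(t,y,\zeta),\qquad \dot\zeta=g(t,y,\zeta),\qquad \zeta\in\mathbb R^\nu, \tag{2}
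$$

where $k,g$ are Borel measurable and locally bounded. It is *memoryless* if $\nu=0$, and *time-invariant* if $k,g$ do not depend on $t$.

The closed-loop state is $\xi=(x,\zeta)$. Solutions are absolutely continuous, and $(u,\dot\zeta)$ belongs almost everywhere to the Filippov regularization [12] of $(k,g)$ at $(t,x+\eta,\zeta)$. A solution is *nominal* if $\eta=0$ and $w=0$.

**Definition 1.** Controller (2) is a *predefined-time controller with Lipschitz sensitivity* (an *LS controller*), with time bound $T_c$ and constant $M\ge1$, if $\xi\equiv0$ is a nominal solution and the following hold for every initial time $s\ge0$.

- **(P1)** Every nominal solution is constant on $[s+T_c,\infty)$, with $x=0$ there.
- **(P2)** Every solution $\xi$ and every nominal solution $\bar\xi$ satisfy, for all $t\ge s$,

$$
|\xi(t)-\bar\xi(t)|\le M\Big(|\xi(s)-\bar\xi(s)|+\sup_{[s,t]}|\eta|+\int_s^t|w|\Big).
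$$

It is a *local* LS controller if this is required only when $|\xi(s)|$, $|\bar\xi(s)|$ and $\sup|\eta|+\int|w|$ are less than some $r_0>0$.

The controller state may come to rest at any value, as integral and adaptive states do. Taking $\bar\xi\equiv0$ in (P2) gives uniform Lyapunov stability.

Suppose that all nominal solutions reach $\xi=0$ within $T_c$. Then *it suffices to check (P2) for $t\le s+T_c$*. For later $t$ we have $\bar\xi(t)=0$, and comparison with the nominal solution starting from $\xi(t-T_c)$ gives

$$
|\xi(t)|\le M\Big(\sup_{[t-T_c,t]}|\eta|+\int_{t-T_c}^t|w|\Big). \tag{3}
$$

In the local case, divide $r_0$ by $2M$ and apply this argument to successive intervals of length $T_c$.

### 3.2 Problem statement

We want to know which plants admit an LS controller, and when that controller must depend on time. For global results we consider triangular plants

$$
\dot x=Jx+f(x)+b_nu+w, \tag{4}
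$$

where $f$ is globally Lipschitz, $f(0)=0$, and $f_i$ depends only on $x_1,\dots,x_i$.

We also consider the perturbed chain of [3],

$$
\dot x=Jx+b_n\big(u+d(t)\big)+w,\qquad |d(t)|\le\Delta . \tag{5}
$$

An LS controller for (5) is *robust* if Definition 1 holds for every measurable $d$ bounded by $\Delta$, with constants independent of $d$. Here $d$ belongs to the nominal dynamics, so the two solutions in (P2) share the same $d$.

## 4 Redesigning first-order controllers

### 4.1 Monotone terms do not amplify errors

**Proposition 1.** *Consider*

$$
\dot x=\Phi(t,x,x+\eta)+V(t,x+\eta)+w .
$$

*Suppose that $\Phi$ is $L$-Lipschitz in each of its last two arguments. Suppose that $V_i(t,y)$ depends only on $t$ and $y_i$ and is nonincreasing, possibly discontinuous, in $y_i$. Then solutions $x$ and $\bar x$ with inputs $(\eta,w)$ and $(0,\bar w)$ satisfy*

$$
|x(t)-\bar x(t)|\le n\,e^{3nL(t-s)}\Big(|x(s)-\bar x(s)|+\sup_{[s,t]}|\eta|+\int_s^t|w-\bar w|\Big).
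$$

*Proof.* Put $e=x-\bar x$, $\varepsilon=\sup_{[s,t]}|\eta|$ and $W=\sum_i\max\{|e_i|,\varepsilon\}$. The $i$-th summand has zero derivative almost everywhere on the set where $|e_i|\le\varepsilon$. Where $|e_i|>\varepsilon$, the number $x_i+\eta_i-\bar x_i$ has the sign of $e_i$, so the term $V_i$ cannot increase $|e_i|$. Hence

$$
\dot W\le nL(2|e|+\varepsilon)+n|w-\bar w|\le 3nLW+n|w-\bar w| .
$$

Apply Grönwall's inequality, using $|e|\le W$ and $W(s)\le n(|e(s)|+\varepsilon)$. ∎

### 4.2 Removing one coordinate per period

**Proposition 2.** *There are constants $\delta\in(0,1]$, $L_0$ and $\Theta>h>0$, depending only on $n$, with the following property. Let $\phi(0)=0$ and $\operatorname{Lip}\phi\le\delta$. Let $v$ be continuous and nonincreasing, with $v(0)=0$. Let $\chi$ be the $\Theta$-periodic indicator function of $[\Theta-h,\Theta)$.*

*Then there is a $\Theta$-periodic feedback $\ell_0(t,z)$, piecewise continuous in $t$, $L_0$-Lipschitz in $z$ and zero at $z=0$, such that the solutions of*

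$$
\dot z=Jz+\phi(z)+b_n\big(\ell_0(t,z)+\chi(t)v(z_n)\big)
$$

*satisfy*

$$
z(\Theta)=Jz(0) \tag{6}
$$

*whenever the solution of $\dot\sigma=v(\sigma)$, $\sigma(0)=(-1)^{n-1}z_1(0)$, vanishes at time $h$.*

*Proof.* Take $\delta$ from Lemma 1, and define $h$ by $e^{2h}-1=\delta/2$.

On the braking interval $[\Theta-h,\Theta)$ set $\ell_0=-\phi_n$. The dynamics there are

$$
\dot z_i=z_{i+1}+\phi_i(z)\quad(i<n),\qquad \dot z_n=v(z_n). \tag{7}
$$

By monotonicity of $v$, two solutions of (7) satisfy $|z(t)-\tilde z(t)|\le e^{2t}|z(0)-\tilde z(0)|$. For the solution of (7) starting from $a$, define

$$
H(a)=\big(z'(h),\,a_n\big).
$$

Integrating the first $n-1$ equations gives

$$
\operatorname{Lip}(H-\mathrm{id})\le\int_0^h2e^{2t}\,dt=\delta/2 .
$$

Thus $H$ is a bijection of $\mathbb R^n$ that fixes the origin and preserves the last coordinate. Moreover, $\operatorname{Lip}(H^{-1}-\mathrm{id})\le(\delta/2)/(1-\delta/2)\le\delta$.

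Let $Rz=(z_2,\dots,z_n,(-1)^{n-1}z_1)$. This matrix lies in the connected group $SO(n)$, so it is a product of some number $j_0=j_0(n)$ of matrices within $\delta$ of the identity. Put $\Theta=j_0+1+h$. By Lemma 1, we can choose $\ell_0$ to realize these factors on the first $j_0$ unit intervals, and $H^{-1}$ on the next one.

Braking then starts from $a=H^{-1}(Rz(0))$. By the definition of $H$, it ends with

$$
z'(\Theta)=(Rz(0))'=(z_2(0),\dots,z_n(0)).
$$

The last coordinate starts from $a_n=(-1)^{n-1}z_1(0)$ and ends at zero by assumption. This proves (6). ∎

### 4.3 A global controller of arbitrary order

**Theorem 1.** *Consider the plant (4). Let $v$ be continuous and nonincreasing, with $v(0)=0$, and suppose that every solution of $\dot\sigma=v(\sigma)$ vanishes by a time $T_f<\infty$. For every $T_c>0$ there is a global LS controller*

$$
u=\ell(t,y)+\kappa(t)\,v(y_n),\qquad 0\le\kappa(t)\le CT_f . \tag{8}
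$$

*Both $\ell$ and $\kappa$ are periodic and piecewise continuous in $t$. The feedback $\ell$ is globally Lipschitz in $y$, and $\ell(t,0)=0$. Its Lipschitz constant, $C$ and $M$ have bounds that depend only on $n$, $\operatorname{Lip}f$ and $T_c$.*

*Proof.* For $\lambda\ge1$ put

$$
D=\operatorname{diag}(\lambda^{n-1},\dots,\lambda,1),\qquad z=Dx,\qquad \tau=\lambda t . \tag{9}
$$

The nominal plant becomes

$$
\frac{dz}{d\tau}=Jz+\phi(z)+b_n\frac u\lambda,\qquad \phi(z)=\lambda^{-1}Df(D^{-1}z).
$$

Since $f$ is triangular, $\operatorname{Lip}\phi\le\sqrt n\operatorname{Lip}f/\lambda$. Choose $\lambda$ so that this is at most $\delta$ and $\lambda\ge(n+1)\Theta/T_c$.

Apply Proposition 2 to $(T_f/h)v$, all of whose solutions vanish by time $h$. Set

$$
\ell(t,y)=\lambda\,\ell_0(\lambda t,Dy),\qquad \kappa(t)=\lambda\,(T_f/h)\,\chi(\lambda t).
$$

From any initial time, a new period begins within $\Theta/\lambda$. By (6) and $J^n=0$, the state vanishes $n$ periods later. Proposition 1 gives forward uniqueness of nominal solutions, so the state stays at zero and (P1) holds. Proposition 1 also gives (P2) on intervals of length $T_c$, with a constant independent of $v$. By Section 3.1 this suffices. ∎

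The auxiliary controller in [3] must be fixed-time stabilizing for the chain of order $n$, with a known settling-time bound. Here it has order one, so that bound is a scalar integral.

**Example 1.** The function $v(s)=-s\,(2+|\ln|s||)^2$, with $v(0)=0$, is continuous and nonincreasing, and $T_f=\int_0^\infty ds/|v(s)|=1$. Every chain of integrators therefore has a global LS controller that is Lipschitz up to a squared logarithm.

## 5 Main Result: When time-varying gains are needed

**Theorem 2.** *Let $F$ and $G$ in (1) be of class $C^2$, and put $A=DF(0)$ and $B=G(0)$. Let $T_c>0$.*

**(a)** *Let $\omega$ be a modulus. There is a memoryless local LS controller such that, for all $t$ and all $y,\tilde y$ near the origin,*

$$
k(t,0)=0,\qquad |k(t,y)-k(t,\tilde y)|\le\omega(|y-\tilde y|),
$$

*if and only if $(A,B)$ is controllable and $\int_0^1dr/\omega(r)<\infty$. It can then be chosen periodic in $t$.*

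**(b)** *There is a time-invariant local LS controller, of any finite dimension and possibly discontinuous, if and only if $\operatorname{rank}B=n$. Necessity holds even if (P2) is required only for nominal solutions.*

*Proof. Sufficiency in (a).* By Heymann's lemma [13], there are a matrix $K_0$ and a vector $u_0$ such that $(A+BK_0,Bu_0)$ is controllable. Put $u=K_0y+u_0\mu$, with a scalar input $\mu$.

The vector field $G(x)u_0$ is nonzero at the origin, so it is constant in a suitable $C^2$ chart centered there. Pass to this chart, bring the linearization to controller canonical form, and apply the scaling (9) with $\lambda\ge(n+1)\Theta/T_c$. The nominal plant becomes

$$
\frac{dz}{d\tau}=Jz+\phi(z)+b_n\Big(a^Tz+\frac\mu\lambda\Big),
$$

where $\phi$ is $C^1$, $\phi(0)=0$ and $D\phi(0)=0$. Composing $\phi$ with the projection onto a small closed ball leaves it unchanged near the origin and makes it globally $\delta$-Lipschitz.

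Apply Proposition 2 with $v(s)=-\varepsilon\,\omega(|s|)\operatorname{sign}(s)$, where $\varepsilon>0$ is fixed below. Set

$$
\mu=\lambda\big(-a^Tz+\ell_0(\tau,z)+\chi(\tau)v(z_n)\big),
$$

evaluated at the $z$-coordinates of $y$.

In these coordinates, the perturbations of (1) become a measurement error of size $O(|\eta|)$ and an additive input of size $O(|\eta|+|w|)$. Proposition 1 shows that solutions with small data stay small over an interval of length $T_c$ and satisfy (P2) there. The integral condition ensures that all small solutions of $\dot\sigma=v(\sigma)$ vanish by time $h$. Hence (6) applies in each period, and (P1) follows as in Theorem 1. Section 3.1 extends (P2) to all times.

It remains to check the modulus. Concavity gives $|v(s)-v(\tilde s)|\le2\varepsilon\,\omega(|s-\tilde s|)$, and $\omega(Cr)\le C\omega(r)$ for $C\ge1$. For small $\varepsilon$, the term of the controller containing $v$ therefore has modulus $\omega/2$. The other terms are Lipschitz. They also have modulus $\omega/2$ near the origin, because concavity and the integral condition force $\omega(r)/r\to\infty$ as $r\to0$.

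*Necessity in (a).* Near the origin, nominal solutions satisfy $|\dot x|\le C\omega(|x|)$. Reaching the origin from $x_0\ne0$ then takes at least $\int_0^{|x_0|}dr/(C\omega(r))$, so the integral is finite.

By (P2), $|x(t)|\le M|x_0|$. Since $|u|\le\omega(|x|)$, we have $\dot x=Ax+Bu+o(|x_0|)$ uniformly on $[0,T_c]$ as $x_0\to0$. If $(A,B)$ is not controllable, choose $q\neq0$ with $q^Te^{At}B\equiv0$. Then

$$
0=q^Tx(T_c)=q^Te^{AT_c}x_0+o(|x_0|)
$$

for all small $x_0$, which is impossible.

*Sufficiency in (b).* Near the origin, $G$ has a $C^1$ right inverse $G^+$. Take $u=G^+(y)\big(V(y)-F(y)\big)$ with $V_i(y)=-\lfloor y_i\rceil^{1/2}$. Then $\dot x=V(x+\eta)+w+O(|\eta|)$. Small nominal solutions vanish within $T_c$, and Proposition 1 gives (P2).

*Necessity in (b).* Suppose that a time-invariant local LS controller exists, and that $q^TB=0$ for a unit vector $q$. Let $U\subset\mathbb R^{n+\nu}$ be the open ball of radius $r_0$. The control is bounded on $U$, so there is $L>0$ such that nominal solutions in $U$ satisfy

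$$
|q^T\dot x|=\big|q^TF(x)+q^T(G(x)-B)u\big|\le L|x| . \tag{10}
$$

By (P2), the nominal solution $S_t\xi$ from $\xi\in U$ is unique, and $\operatorname{Lip}S_t\le M$. By time invariance, $S_{t+t'}\xi=S_{t'}S_t\xi$ whenever $S_t\xi\in U$.

Let $Z$ be the set of equilibria in $U$. It contains the origin, and by (P1) all its points have $x=0$. The map $\Pi=S_{T_c}$ fixes $Z$ pointwise, and (P1) gives $\Pi(U)\cap U\subset Z$. Let $\xi_*\in Z$ be the point supplied by Lemma 3.

Let $\Sigma$ be the union of the trajectories that start in a small ball around $\xi_*$ and come to rest at $\xi_*$. If the ball is small enough, then $\Sigma\subset U$. Thus $S_t$ is a semiflow on $\Sigma$, and

$$
S_{T_c}(\Sigma)=\{\xi_*\}. \tag{11}
$$

We claim that $\Sigma$ contains slow trajectories at every small scale. For small $\rho>0$, apply Lemma 3 with $p=(\rho q,0)$. It gives $z\in Z$ such that $\xi_0=z+p$ lies in $\Sigma$ and $|\xi_0-\xi_*|\le7M\rho$. Comparing the solution from $\xi_0$ with the equilibrium $z$ gives $|x(t)|\le M\rho$. By (10), at time $\theta=1/(2LM)$,

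$$
|S_\theta\xi_0-\xi_*|\ge q^Tx(\theta)\ge\rho-LM\theta\rho=\rho/2 .
$$

After translating $\xi_*$ to the origin, the hypotheses of Lemma 2 hold with $14M$ in place of $M$. Its conclusion contradicts (11). ∎

Part (b) concerns the distance between *pairs* of solutions. It does not exclude linear bounds on the distance to the origin alone. It also does not cover delays, resets, or controller states that keep moving after the deadline, since such states can act as a clock.

The obstruction persists when exact convergence is replaced by high accuracy.

**Corollary 1.** *Consider a chain of $n\ge2$ integrators under a time-invariant controller (2). Suppose that $\xi=0$ is an equilibrium and that the nominal solutions near it satisfy (P2) with constant $M$. Then, for all small $r$, the nominal solutions obey*

$$
\sup_{|\xi(0)|\le r}|\xi(T_c)|\ge\gamma\,r ,
$$

*where $\gamma>0$ depends only on $n+\nu$, $M$ and $T_c$.*

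*Proof.* The solution from $x=rb_1$, $\zeta=0$ has $|\dot x_1|\le Mr$, so $x_1(1/(2M))\ge r/2$. Apply Lemma 2, with constant $\max\{M,2\}$, to the union of the trajectories starting in a small ball. ∎

Thus a time-invariant controller of fixed dimension can make the error at the deadline arbitrarily small, relative to $r$, only by letting $M$ grow without bound. This is a nonlinear, incremental counterpart of the peaking phenomenon [21]. The controller (8) has zero error with finite $M$.

**Remark 1.** For $n\ge2$, no bounded-gain controller obtained in [3, Theorem 1] from a locally bounded auxiliary controller satisfies (P2). On $[0,T_c)$, its closed loop is related to an autonomous fixed-time loop by a change of time and a linear change of coordinates that is bounded with bounded inverse. Property (P2) for nominal solutions would pass to that loop, contradicting Theorem 2(b).

### 5.1 Exact rejection of matched disturbances

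**Theorem 3.** *Consider the chain (5) with $n\ge2$ and a known bound $\Delta>0$, and let $T_c>0$.*

**(a)** *There is a global robust LS controller with one state and bounded periodic gains.*

**(b)** *No robust LS controller, even a local one, is time-invariant or memoryless.*

*Proof. (a)* Let $k_0$ be the controller (8) for the unperturbed chain, with time bound $T_c/2$. Put $\hat y=(y',\zeta)$ and

$$
\dot\zeta=k_0(t,\hat y),\qquad u=k_0(t,\hat y)+v_\Delta(y_n-\zeta),\qquad v_\Delta(s)=\frac{2T_f}{T_c}\,v(s)-\Delta\operatorname{sign}(s).
$$

In the coordinates $\sigma=x_n-\zeta$ and $\hat x=(x',\zeta)$, the closed loop is the cascade

$$
\begin{aligned}
\dot\sigma&=v_\Delta(\sigma+\eta_n)+d+w_n,\\
\dot{\hat x}&=J\hat x+b_nk_0\big(t,\hat x+(\eta',0)\big)+b_{n-1}\sigma+(w',0).
\end{aligned}
$$

Along nominal solutions, $\sigma$ vanishes within $T_c/2$ and stays at zero. Then $\hat x$ vanishes within a further $T_c/2$. Applying Proposition 1 first to $\sigma$, and then to $\hat x$ with $b_{n-1}\sigma$ as an input, gives (P2) on intervals of length $T_c$. This suffices by Section 3.1.

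*(b)* Time-invariant controllers are excluded by Theorem 2(b), applied with $d=0$. Suppose that a memoryless robust local LS controller exists. Let $\mathcal K(t,y)$ be its Filippov regularization, which is an interval.

Let $\mathcal S$ be the set of nominal solutions with $|x(0)|\le r_0/(2M)$, for all admissible $d$. Let $T\in(0,T_c]$ be the first time at which they all vanish. Fix $\theta\in(0,T)$ with $\theta\le1/(24M^3)$.

*Step 1: shortly before $T$, solutions differ essentially only in $x_n$.* Let $e$ be the difference of two members of $\mathcal S$, and let $t\in[T-\theta,T]$. Continue both from time $t$ with $d=0$. The resulting solutions belong to $\mathcal S$, so they vanish at $T$. Integrating the first $n-1$ equations and using (P2) gives

$$
|e'(t)|\le M\theta\,|e(t)|,\qquad\text{and hence}\qquad |e(t)|\le2|e_n(t)| . \tag{12}
$$

*Step 2: on $[T-\theta,T]$, solutions do not depend on $d$.* Suppose that $e(T-\theta)=0$, and recall that $e(T)=0$. At both ends of a maximal subinterval on which $e_n\ne0$, we have $e_{n-1}=0$ by (12). But $\dot e_{n-1}=e_n$ has a constant sign there. Hence no such subinterval exists, and $e\equiv0$ on $[T-\theta,T]$.

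Every $x\in\mathcal S$ is therefore a solution on this interval for $d=0$ and for $d=\pm\Delta$. It follows that

$$
\dot x_n(t)+[-\Delta,\Delta]\subset\mathcal K(t,x(t))\quad\text{for almost every }t\in[T-\theta,T]. \tag{13}
$$

*Step 3: a family of nearby solutions.* By minimality of $T$ and (12), there are $x^*\in\mathcal S$ and $t_1\in(T-\theta,T)$ with $x^*_n(t_1)\ne0$. Choose $t_0\in(T-\theta,t_1)$ with $|x^*_n(t_1)|\ge|x_n^*(t_0)|/2>0$.

Scale the initial state of $x^*$ continuously to zero, keeping its disturbance. By (P2) and the intermediate value theorem, for each $a$ between $0$ and $x_n^*(t_0)$ there is $x^a\in\mathcal S$ with $x^a_n(t_0)=a$. By (12), Step 2 and (P2),

$$
|x^a(t)-x^{\tilde a}(t)|\le2M|a-\tilde a|\qquad\text{on }[t_0,t_1]. \tag{14}
$$

Divide the range of $a$ into equal parts of length $r$, with $r$ as small as we wish. One of these parts, $[a,a+r]$, satisfies

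$$
|x_n^{a+r}(t_1)-x_n^a(t_1)|\ge r/2 . \tag{15}
$$

*Step 4: small noise moves the state along the family.* Fix an integer $Q>8M^2$. Divide $[t_0,t_1]$ into $Q$ equal intervals $[s_j,s_{j+1}]$, and put $a_j=a+jr/Q$. On the $j$-th interval define

$$
x_n(t)=x_n^{a_j}(t)+c_j(t-s_j),
$$

where $c_j$ is chosen so that $x_n(s_{j+1})=x_n^{a_{j+1}}(s_{j+1})$. By (14), $|c_j|\le2Mr/(t_1-t_0)$, which is at most $\Delta$ for small $r$. Define the other coordinates by integration from $x(t_0)=x^a(t_0)$, and put $\eta=x^{a_j}-x$ on $[s_j,s_{j+1})$. By (13), $x$ is a solution with noise $\eta$ and with $d=0$, $w=0$.

We now bound the noise. By (14), $|\eta_n|\le2Mr/Q$ and $|x_n-x_n^a|\le2Mr$. Integrating the latter bound gives $|(x-x^a)'|\le4M\theta r$. By (12) and (14), $|(x^{a_j}-x^a)'|\le2M^2\theta r$. Hence

$$
\sup|\eta|\le\big(2M/Q+6M^2\theta\big)r<\frac r{2M}.
$$

For small $r$, (P2) now gives $|x(t_1)-x^a(t_1)|<r/2$. Since $x_n(t_1)=x_n^{a+r}(t_1)$, this contradicts (15). ∎

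## 6 Conclusion

Bounded time-varying gains make exact convergence by a deadline compatible with the sensitivity of a linear loop. This holds locally for every $C^2$ control-affine plant with controllable linearization, and globally for Lipschitz triangular plants. On an underactuated plant, a finite-dimensional time-invariant controller that comes to rest cannot do the same. For chains of at least two integrators, rejecting a bounded matched disturbance as well costs exactly one controller state.

The design has limitations. The feedback $\ell$ is defined through contraction mappings, and its constants have not been optimized. Exact convergence also requires an exact model of the drift, apart from the matched disturbance of Theorem 3. Other model errors enter the bound (3) through $w$.

## Appendix

### Auxiliary lemmas

The first lemma realizes maps close to the identity by Lipschitz feedback. The choice of $A_0$ and of the Gramian control follows [2, 7].

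**Lemma 1.** *There are $\delta\in(0,1]$ and $L_0\ge1$, depending only on $n$, with the following property. Let $\phi,\psi:\mathbb R^n\to\mathbb R^n$ be $\delta$-Lipschitz and vanish at the origin. Then there is a continuous $\ell_0:[0,1]\times\mathbb R^n\to\mathbb R$, $L_0$-Lipschitz in $z$ and zero at $z=0$, such that the time-one map of $\dot z=Jz+\phi(z)+b_n\ell_0(t,z)$ is $\mathrm{id}+\psi$.*

*Proof.* Choose $c$ so that $A_0=J+b_nc^T$ has distinct eigenvalues in $2\pi i\mathbb Z$. Then $e^{A_0}=I$. Put

$$
W(t)=\int_0^te^{-A_0s}b_nb_n^Te^{-A_0^Ts}\,ds,\qquad \beta(t)=b_n^Te^{-A_0^Tt}\,W(1)^{-1}.
$$

Let $X(t,a,p)$ solve $\dot z=A_0z+\phi(z)+b_n\beta(t)p$ with $z(0)=a$. Variation of constants gives

$$
e^{-A_0t}X(t,a,p)=a+W(t)W(1)^{-1}p+E(t,a,p),\qquad E=\int_0^te^{-A_0s}\phi(X)\,ds .
$$

By Grönwall's inequality, $E$ is $C_1\delta$-Lipschitz in each of $a$ and $p$, where $C_1$ depends only on $n$.

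The condition $X(1,a,p)=a+\psi(a)$ reads $p=\psi(a)-E(1,a,p)$. If $C_1\delta\le1/2$, it has a unique solution $p(a)$, with $p(0)=0$ and $\operatorname{Lip}p\le2(1+C_1)\delta$.

Put $X_t(a)=X(t,a,p(a))$. For small $\delta$, we have $\operatorname{Lip}(e^{-A_0t}X_t-\mathrm{id})\le1/2$ for all $t\in[0,1]$. Thus $X_t$ is a bijection, and its inverse is uniformly Lipschitz and jointly continuous. The feedback

$$
\ell_0(t,z)=c^Tz+\beta(t)\,p\big(X_t^{-1}(z)\big)
$$

has the curves $t\mapsto X_t(a)$ as its solutions, and it has all the stated properties. ∎

The second lemma is the source of the obstruction. In finite dimension, a uniformly Lipschitz semiflow that has slow trajectories at every small scale cannot collapse to a point.

**Lemma 2.** *For every $N$, $M\ge1$ and $t>0$ there is $\gamma(N,M,t)>0$ with the following property. Let $(S_\tau)_{\tau\ge0}$ be a semiflow on a set $\Sigma\subset\mathbb R^N$. Assume that it has continuous trajectories, fixes $0\in\Sigma$, and satisfies $\operatorname{Lip}S_\tau\le M$ for all $\tau$. Suppose that, for some $\theta,r_0>0$,*

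$$
\sup_{\xi\in\Sigma,\ |\xi|\le r}|S_\theta\xi|\ge r/M\qquad\text{for all }r\in(0,r_0].
$$

*Then*

$$
\sup_{\xi\in\Sigma,\ |\xi|\le r}|S_{t\theta}\xi|\ge\gamma(N,M,t)\,r\qquad\text{for all }r\in(0,r_0].
$$

*Proof.* Rescale time and space so that $\theta=r_0=1$. Define

$$
\mu_S(t,r)=\sup\{|S_\tau\xi|:\ \xi\in\Sigma,\ |\xi|\le r,\ \tau\ge t\},\qquad c(t)=\inf\frac{\mu_S(t,r)}r .
$$

The infimum is over all $r\in(0,1]$ and all semiflows satisfying the hypotheses. The function $c$ is nonincreasing, and $c(1)\ge1/M$. Since $\mu_S(t,r)\le M\sup_{|\xi|\le r}|S_t\xi|$, it suffices to show that $c$ never vanishes.

Suppose that it does, and let $t_*=\inf\{t:c(t)=0\}\in[1,\infty)$. We will find too many well-separated points on one sphere.

*Choice of times and scale.* For $0<t<t_*$, choose an integer $Q(t)$ such that the ball of radius $2M/c(t)$ in $\mathbb R^N$ is covered by $Q(t)$ sets of diameter at most $1/(2M)$. Put $h(t)=t/Q(t)$.

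Fix an integer $P>(8M+1)^N$. Choose successively $0<t_1<\dots<t_P<t_*$ with $t_{j+1}+h(t_j)>t_*$, and put

$$
t_+=\min_{j<P}\big(t_{j+1}+h(t_j)\big)>t_* .
$$

Since $c(t_+)=0$, there are a semiflow $S$ and a radius $r\le1$ such that

$$
\mu_S(t_+,r)\le\rho/4,\qquad\text{where }\rho=c(t_P)\,r/2 . \tag{16}
$$

*One slow point for each $j$.* Let $r_j=2\rho/c(t_j)\le r$. Then $\mu_S(t_j,r_j)\ge2\rho$. Hence some trajectory, starting at a point $a_j$ with $|a_j|\le r_j$, has norm greater than $\rho$ at some time not earlier than $t_j$. By (16) and continuity, there is $\tau_j\ge t_j$ at which the point $\xi_j=S_{\tau_j}a_j$ has norm exactly $\rho$.

This trajectory stays in the ball of radius $Mr_j=2M\rho/c(t_j)$. Consider its $Q(t_j)+1$ positions at the times $0,h(t_j),2h(t_j),\dots,t_j$. Two of them are within $\rho/(2M)$ of each other. Denote their times by $s$ and $s+h_j$, so that $h_j\ge h(t_j)$. Applying $S_{\tau_j-s}$ to both gives $|S_{h_j}\xi_j-\xi_j|\le\rho/2$, and therefore

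$$
|S_{h_j}\xi_j|\ge\rho/2 . \tag{17}
$$

*Separation.* Let $i<j$. Then $\tau_j+h_i\ge t_{i+1}+h(t_i)\ge t_+$, so (16) gives $|S_{h_i}\xi_j|\le\rho/4$. Together with (17) for the index $i$, this yields

$$
|\xi_i-\xi_j|\ge\frac{\rho}{4M}.
$$

The $P$ open balls of radius $\rho/(8M)$ around the points $\xi_j$ are thus disjoint. They lie in the ball of radius $\rho+\rho/(8M)$. Comparing volumes gives $P\le(8M+1)^N$, a contradiction. ∎

The last lemma handles controllers that have many rest points.

**Lemma 3.** *Let $U\subset\mathbb R^N$ be open and $Z\subset U$ nonempty. Let $\Pi:U\to\mathbb R^N$ be $M$-Lipschitz, with $\Pi=\mathrm{id}$ on $Z$ and $\Pi(U)\cap U\subset Z$. Then there is $\xi_*\in Z$ such that, for every sufficiently small $p\in\mathbb R^N$, some $z\in Z$ satisfies*

$$
|z-\xi_*|\le6M|p|,\qquad \Pi(z+p)=\xi_* .
$$

*Proof.* Let $j\ge0$ be the largest integer for which some Lipschitz map $\psi$, from a neighborhood of $0\in\mathbb R^j$ into $Z$, has an injective derivative at $0$. By Rademacher's theorem and maximality, every Lipschitz map from an open subset of $\mathbb R^{j+1}$ into $Z$ has rank at most $j$ almost everywhere. Put $\xi_*=\psi(0)$, and translate so that $\xi_*=0$.

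If $j=0$, the path $s\mapsto\Pi(sp)$ in $Z$ has zero derivative almost everywhere. Hence $\Pi(p)=0$, and we take $z=0$.

Let $j\ge1$ and $p\neq0$. After a linear change of parameter, $E=D\psi(0)$ satisfies $E^TE=I$. Let $\mathcal D\subset\mathbb R^j$ be the closed ball of radius $\varrho=4M|p|$. For small $p$, we have $|\psi(a)-Ea|\le|a|/2$ on $\mathcal D$, and

$$
\Gamma(s,a)=\Pi\big(\psi(a)+sp\big)
$$

is a Lipschitz map from $[0,1]\times\mathcal D$ into $Z$. It satisfies $\Gamma(0,\cdot)=\psi$ and $|\Gamma(s,a)-\psi(a)|\le\varrho/4$. In particular, $\Gamma\ne0$ on $[0,1]\times\partial\mathcal D$.

If $\Gamma(1,a)=0$ for some $a\in\mathcal D$, then $z=\psi(a)$ has the required properties. Suppose that there is no such $a$. Choose $0<\varepsilon<\varrho/2$ such that $|\Gamma|>4\varepsilon$ on $\{1\}\times\mathcal D$ and on $[0,1]\times\partial\mathcal D$. Consider the smooth $j$-form

$$
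\alpha=\chi_1(\xi)\,\chi_2(E^T\xi)\;d(E^T\xi)_1\wedge\dots\wedge d(E^T\xi)_j .
$$

Here $\chi_1$ equals one for $|\xi|\le3\varepsilon$ and zero for $|\xi|\ge4\varepsilon$. The function $\chi_2$ has integral one and is supported in the ball of radius $\varepsilon$.

If $|E^T\psi(a)|\le\varepsilon$, then $|a|\le2\varepsilon$, so $\chi_1(\psi(a))=1$. Since $|E^T\psi(a)-a|\le|a|/2$, the map $E^T\psi$ has degree one on $\mathcal D$ over the support of $\chi_2$. Hence $\int_{\mathcal D}\psi^*\alpha=1$.

The form $\Gamma^*\alpha$ vanishes on the rest of the boundary of $[0,1]\times\mathcal D$. Stokes' theorem for Lipschitz maps [11, §4.1] therefore gives

$$
\Big|\int_{[0,1]\times\mathcal D}\Gamma^*d\alpha\Big|=1 .
$$

But $\Gamma$ has rank at most $j$ almost everywhere, so $\Gamma^*d\alpha=0$ almost everywhere. This contradiction completes the proof. ∎
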